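# POSTERIOR POLARIZATION AMONG TIED $L$-PROJECTIONS AND ITS EXCEPTIONAL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

A misspecified model may contain several distributions ($L$-projections) that are equally close to the source of i.i.d. data. The Bayesian law of large numbers then places the posterior on the union of their weak neighborhoods. We ask (1) whether a single, data-dependent neighborhood can replace the union and (2) whether it is the one that empirical likelihood (EL) selects. Call a set of sample sizes *thin* if the integer parts of their square roots have density zero. Suppose that the projections are finitely many and distinguishable under the true distribution. For every prior that satisfies the Schwartz condition and whose posterior concentrates on the union, we prove concentration in probability on a single projection outside a thin set of sample sizes. This is sharp. In every estimating equations model with such ties and square integrable log-ratios of the projections, every thin set admits a prior of this kind, with full support, whose posterior splits in prescribed positive proportions along that set. In a model for a bounded mean, the posterior mean under a Schwartz prior can be asymptotically opposite to the EL estimator along exactly the thin sets. This can happen along the cubes, for instance, but not along the squares.

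**1. Introduction.** Let $X_1,X_2,\ldots$ be i.i.d. with density $r$, and let $\Phi$ be a model that does not contain $r$. The members of $\Phi$ that minimize $L(q\,\|\,r)=-\int r\log q$ are the $L$-projections of $r$. Grendár and Judge [6] connect empirical likelihood (EL) with the maximum a posteriori probability (MAP) estimator through a Bayesian law of large numbers (BLLN). Its conclusion is that the posterior concentrates on a union of weak balls around the projections $\hat q_1,\ldots,\hat q_\kappa$. Their Example 2.1 uses a tie, $\kappa=2$, to argue that the posterior mean is inconsistent.

The BLLN does not say how the mass is divided among the balls. This division determines whether the posterior mean is really far from both pseudo-true values, and whether a Bayesian and a user of EL report the same one. Grendár ([5], Section 4) stated that the division is asymptotically equal for discrete priors. Other work points the opposite way. Berk [4] showed that the posterior may oscillate forever between tied distributions. Yang and Zhu [17] and Huggins and Miller ([8], Theorems 3.1 and 3.2 and Corollary 3.3) proved that it *polarizes*, that is, gives almost all its mass to one randomly chosen competitor. Nagayasu and Watanabe [10] treated ties in singular models.

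These polarization results concern simple hypotheses or finite-dimensional models, where the log marginal likelihood can be expanded with an error of smaller order than $\sqrt n$. The Schwartz condition of [6] controls it at best up to $o(n)$. For infinite-dimensional models, Kleijn and van der Vaart [9] give conditions for concentration near the set of projections. We know of no result that determines the division of mass for general priors.

We determine how far the BLLN can be improved in this respect. Write $I_k\triangleq\{n:k^2\le n<(k+1)^2\}$, and call $\mathcal E\subseteq\mathbb N$ *thin* if $\{k:\mathcal E\cap I_k\ne\varnothing\}$ has natural density zero. Thin sets have density zero, but the converse fails. The cubes are thin, and so is the much more numerous union of the blocks $I_k$ over prime $k$. The squares are not thin.

Assume finitely many projections, no two of which agree $r$-a.e. Consider priors that satisfy the Schwartz condition and the conclusion of the BLLN.

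- Every such prior polarizes outside a thin set (Theorem 2.1). No entropy, smoothness or rate condition is needed. In particular, none of these priors divides its mass equally along the full sequence.
- The exceptional set is empty if the densities near each $\hat q_j$ are bounded below by a fixed positive multiple of $\hat q_j$ (Theorem 2.2).
- Every thin set is exceptional for some such prior, in every estimating equations model whose tied projections have square integrable log-ratios (Theorem 2.3). Along that set the posterior can split in any positive proportions. Alternatively, the posterior and the MAP can select the projection with the *smallest* likelihood.

Corollary 2.1 turns these results into an exact classification for a bounded version of the example of [6]. The statements about division of mass are in probability. An almost sure version of polarization fails already for a two-point prior, whose log odds form a recurrent random walk.

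1.1. *Organization of the paper.* Section 2.1 explains informally why square roots appear. Section 2.2 fixes the framework and proves the single-projection BLLN. Section 2.3 treats densities that are bounded below. The priors that show sharpness are constructed in Section 2.4, and Section 2.5 compares the posterior mean, MAP and EL.

**2. Ties, thin sets, EL and MAP.**

2.1. *The cost of dividing the posterior.* This subsection is motivation only. The posterior log odds of two balls are the sum of the centered random walk $\sum_i\log(\hat q_1/\hat q_2)(X_i)$ and a correction $\log M_1-\log M_2$, where each $M_j$ is nearly a supermartingale. For the posterior to stay divided, the correction must cancel fluctuations of order $\sqrt n$. This forces some $\log M_j$ to fall by order $\sqrt n$ during the surrounding $O(\sqrt n)$ observations. The Schwartz condition allows a total fall of $o(N)$ up to time $N$, so only $o(\sqrt N)$ of the first $\sqrt N$ blocks can be affected. Conversely, a prior can be designed so that the fall occurs at prescribed times and cancels the walk.

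Summing expected one-step losses goes back to Barron [2]. The conclusion resembles the suppression of phase coexistence by quenched disorder [1]. Our construction combines rough random densities that imitate a given density, as in [3], with Shamir's polynomial secret sharing with unequal numbers of shares [14].

2.2. *A single-projection BLLN for i.i.d. sampling.* Let $\mathcal P$ be the set of Lebesgue probability densities on a closed set $\mathcal X\subseteq\mathbb R^d$. Equip it with the bounded Lipschitz metric, which induces the weak topology. Let $r\in\mathcal P$ and $\Phi\subseteq\mathcal P$. We use $D(q)\triangleq\int r\log(r/q)$, which differs from $L(q\,\|\,r)$ by a constant when $r$ has finite entropy. Throughout, we assume:

**(A)** $D^*\triangleq\inf_\Phi D$ is finite and is attained exactly at $\hat q_1,\ldots,\hat q_\kappa$, where $2\le\kappa<\infty$. No two of these agree $r$-a.e.

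Some statements also need:

**(V)** $\log(\hat q_j/\hat q_l)\in L^2(r)$ for all $j,l$.

For a prior $\Pi$ on $\Phi$, put
$$\Lambda_n(q)\triangleq\prod_{i=1}^n q(X_i),\qquad Z_n\triangleq\int\Lambda_n\,d\Pi,\qquad \Pi_n(dq)\triangleq\Lambda_n(q)\Pi(dq)/Z_n .$$
Let $U_j(\varepsilon)$ be the open $\varepsilon$-ball around $\hat q_j$. Fix $\varepsilon_0$ so that the balls $U_j(\varepsilon_0)$ are disjoint, and set $W_{j,n}\triangleq\Pi_n(U_j(\varepsilon_0))$. Let $j(n)$ be the first index that maximizes $\Lambda_n(\hat q_j)$. The Schwartz condition and the conclusion of the BLLN are:

**(S)** $\Pi(D<D^*+\varepsilon)>0$ for every $\varepsilon>0$.

**(C)** $\Pi_n(\bigcup_jU_j(\varepsilon))\to1$ in probability for every $\varepsilon>0$.

We list (C) separately because prior mass alone need not force concentration under misspecification (cf. [7]). It is verified in Sections 2.4 and 2.5. Condition (S) gives Schwartz's bound [13],
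$$\liminf_n n^{-1}\log\{Z_n/\Lambda_n(r)\}\ge-D^*\quad\text{a.s.}\tag{2.1}$$
Indeed, by the strong law and Fubini's theorem, a.s. $e^{n(D^*+\varepsilon)}\Lambda_n(q)/\Lambda_n(r)\to\infty$ for $\Pi$-almost all $q$ with $D(q)<D^*+\varepsilon$. Fatou's lemma then gives (2.1).

We need a coupling of samples with different compositions. Let $A_1,\ldots,A_m$ be a Borel partition of $\mathcal X$ with $p_c\triangleq\int_{A_c}r>0$. Take an array of independent variables $\xi_{c,i}$, where $\xi_{c,i}$ has law $r$ conditioned on $A_c$. For a vector $a$ of nonnegative integers, let $x(a)$ be the unordered sample $\{\xi_{c,i}:i\le a_c,\ c\le m\}$.

Let $N(n)$ be the cell counts after $n$ multinomial trials with probabilities $p$, independent of the array. Then $(x(N(n)))_n$ has the law of the sequence of unordered samples $X_1^n\triangleq(X_1,\ldots,X_n)$. Write
$$|a|\triangleq\sum_ca_c,\qquad\Delta(a)\triangleq a-|a|p,\qquad\|z\|^2\triangleq\sum_cz_c^2/p_c .$$
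Note that $\mathrm E\|\Delta(N(n))\|^2=(m-1)n$ and $\sum_c|z_c|\le\|z\|$.

Let $\nu$ be a finite measure on functions $v\ge0$ with $\int rv\le1$. Suppose it has an atom at some $v_*$ with $\log v_*\in L^1(r)$. Define
$$M(x)\triangleq\int\prod_iv(x_i)\,\nu(dv),\qquad Y(a)\triangleq\log M(x(a)),\qquad y_n\triangleq\mathrm E\log M(X_1^n).$$
These logarithms are integrable. Since $M(X_1^n)$ is a supermartingale, $y_n$ is nonincreasing.

LEMMA 2.1. *Let $R\ge6\sqrt m$, and let $C\ge2R/\sqrt{p_{\min}}$ and $k>C$ be integers. Put $\delta_k\triangleq y_{(k-C)^2}-y_{(k+C+1)^2}$, and call $a$ typical if $\|\Delta(a)\|\le Rk$. If $a,a'$ are typical and $|a|,|a'|\in I_k$, then*
$$\mathrm E|Y(a)-Y(a')|\le24R^2k/C+4\delta_k+12 .$$

PROOF. Put $\varphi(b)\triangleq\mathrm EY(b)$. Let $z$ be a count vector with $t=|z|>0$, and set $\chi(z)\triangleq\|\Delta(z)\|^2/t$. The cell averages $\bar v_c$ of $v$ satisfy $\sum_cp_c\bar v_c\le1$. The weighted arithmetic–geometric mean inequality, followed by $\log x\le x-1$, gives
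$$\prod_c\bar v_c^{\,z_c}\le\prod_c\Big(\frac{z_c}{tp_c}\Big)^{z_c}\le e^{\chi(z)} .$$
Conditioning on $x(b)$, we get $\mathrm Ee^{Y(b+z)-Y(b)}\le e^{\chi(z)}$ for every count vector $b$. Hence
$$\varphi(b+z)-\varphi(b)\le\chi(z),\qquad\mathrm E\{Y(b+z)-Y(b)\}_+\le\chi(z)+1 .\tag{2.2}$$

Let $n^-=(k-C)^2$ and $n^+=(k+C+1)^2\le4k^2$. The variable $Y(N(n^+))-Y(N(n^-))$ has mean $-\delta_k$. Its positive part has mean at most $1$, by the supermartingale property. Conditioning on the counts yields
$$\mathrm E|\varphi(N(n^+))-\varphi(N(n^-))|\le\delta_k+2 .$$
Each of $N(n^\pm)$ is atypical with probability at most $4m/R^2\le1/9$. By Markov's inequality there are therefore typical vectors $a^\pm$ with $|a^\pm|=n^\pm$ and
$$\varphi(a^-)-\varphi(a^+)\le2\delta_k+4 .$$

Both $a-a^-$ and $a^+-a$ have the form $tp+\Delta$, with $t\ge Ck$ and $\|\Delta\|\le2Rk$. Their coordinates are nonnegative, because $|\Delta_c|\le2Rk\sqrt{p_c}\le Ckp_c$. For both of them $\chi\le\chi_0\triangleq4R^2k/C$. By (2.2),
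$$\varphi(a)\ge\varphi(a^+)-\chi_0\ge\varphi(a^-)-\chi_0-2\delta_k-4 .$$
Using $|x|=2x_+-x$ and (2.2) again, we obtain $\mathrm E|Y(a)-Y(a^-)|\le3\chi_0+2\delta_k+6$. The same bound holds for $a'$, and the lemma follows by adding the two. □

THEOREM 2.1 (Single-projection BLLN). *Assume* (A), (S) *and* (C). *There is a thin set $\mathcal E$ such that, as $n\to\infty$ outside $\mathcal E$:*

(i) *$\max_jW_{j,n}\to1$ in probability;*

(ii) *if $\kappa=2$ and* (V) *holds, then $\liminf\mathrm EW_{j(n),n}\ge1/2$.*

PROOF. Fix two projections, say $\hat q_1$ and $\hat q_2$, and let $h\triangleq\log(\hat q_1/\hat q_2)$. By (A), $h$ is $r$-integrable, has mean zero and is not $r$-a.e. zero. Fix a partition as above. Let $\bar h$ be the function equal on each $A_c$ to the average $\bar h_c$ of $h$ under $r$, and put
$$\bar S_n\triangleq\sum_{i\le n}\bar h(X_i)=\sum_cN_c(n)\bar h_c .$$

*Step 1. Two supermartingales.* Let $\eta>0$. For $j=1,2$ there is a bounded continuous $f_j$ with
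$$\int r\,|f_j-\log(r/\hat q_j)|\le\eta,\qquad\int e^{f_j}\hat q_j<e^\eta .$$
To find it, truncate $\log(r/\hat q_j)$ at $\pm T$ for a large $T$, using the value $-T$ where $r=0$. The second integral is then at most $1+e^{-T}$. Approximate the truncation in $L^1(r+\hat q_j)$ by continuous functions bounded by $T$.

Choose $\varepsilon\le\varepsilon_0$ so that $\int e^{f_j}q\le e^\eta$ for $q\in U_j(\varepsilon)$. Let $\nu_j$ be the image of the restriction of $\Pi$ to $U_j(\varepsilon)$ under $q\mapsto e^{f_j-\eta}q/r$, plus a unit mass at $v_{*j}\triangleq e^{f_j-2\eta}\hat q_j/r$. Lemma 2.1 applies to $\nu_j$, and we attach the index $j$ to its quantities. Since $\int r\log v_{*j}\ge-3\eta$,
$$y_{j,0}\le\log2,\qquad y_{j,n}\ge-3\eta n .\tag{2.3}$$
Define
$$\tilde Z_{j,n}\triangleq M_j(X_1^n)\prod_{i\le n}(e^{\eta-f_j}r)(X_i)=\int_{U_j(\varepsilon)}\Lambda_n\,d\Pi+e^{-\eta n}\Lambda_n(\hat q_j).$$
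By (2.1), the strong law and (C),
$$\tilde Z_{j,n}/Z_n=W_{j,n}+o_p(1).\tag{2.4}$$
Also,
$$F_n\triangleq\log(\tilde Z_{1,n}/\tilde Z_{2,n})=\log M_1(X_1^n)-\log M_2(X_1^n)+\sum_{i\le n}\psi(X_i),$$
where $\psi\triangleq f_2-f_1$ is bounded and $\int r|\psi-h|\le2\eta$.

*Step 2. Linearization of the log odds.* Write $F(a)$ for the last expression evaluated at $x(a)$. For $n\in I_k$, fix a typical $a^0$ with $|a^0|=n$. If $a$ is another such vector, then $x(a)$ and $x(a^0)$ differ by at most $2Rk$ independent points. The cell averages of $\psi$ and $h$ differ by at most $2\eta/p_{\min}$. So Lemma 2.1 gives
$$
\begin{aligned}
&\mathrm E\Big|F(a)-F(a^0)-\sum_c(a_c-a^0_c)\bar h_c\Big|\\
&\qquad\le\frac{48R^2k}{C}+4(\delta_{1,k}+\delta_{2,k})+\frac{4R\eta k}{p_{\min}}+24+\|\psi\|_\infty\sqrt{2Rk}.
\end{aligned}\tag{2.5}
$$

Given $\tau>0$, choose $R$ and then $C$ as in Lemma 2.1, with $4m/R^2\le\tau/2$ and $48R^2/C\le\tau^2/8$. Then take any $\eta$ with $4R\eta/p_{\min}\le\tau^2/8$, and put
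$$K\triangleq\{k>C:\delta_{1,k}+\delta_{2,k}>\tau^2k/32\}.$$
For large $k\notin K$, the right side of (2.5) is at most $\tau^2k/2$.

Let $V_n\triangleq F(a^0)-\sum_ca^0_c\bar h_c$. It depends only on the array, so it is *independent of* $\bar S_n$. The vector $N(n)$ is atypical with probability at most $\tau/2$. Markov's inequality, applied conditionally on $N(n)$, now gives
$$\mathrm P(|F_n-V_n-\bar S_n|>\tau k)\le\tau\qquad(n\in I_k,\ k\notin K,\ k\text{ large}).\tag{2.6}$$

*Step 3. The density of $K$.* Each nonnegative difference $y_{j,i^2}-y_{j,(i+1)^2}$ enters at most $2C+1$ of the $\delta_{j,k}$. If $K$ has $b$ elements not exceeding $\ell$, their sum is at least $b^2/2$. By (2.3),
$$\tau^2b^2/64\le2(2C+1)\{\log2+3\eta(\ell+C+1)^2\}.$$
Thus $K$ has upper density at most $\{384(2C+1)\eta\}^{1/2}/\tau$. As $C$ was chosen before $\eta$, this bound can be made arbitrarily small.

*Step 4. Proof of* (i). Use the partition $\{h>0\},\{h\le0\}$. Then $\bar\sigma^2\triangleq\int r\bar h^2>0$, and $\bar S_n/k$ is asymptotically normal with mean $0$ and variance $\bar\sigma^2$. For $n$ as in (2.6), independence gives
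$$\mathrm P(|F_n|\le\tau k)\le\tau+\sup_t\mathrm P(|\bar S_n-t|\le2\tau k)\le\tau(1+2/\bar\sigma)+o(1).$$
By (2.4), $e_n\triangleq\mathrm E\min(W_{1,n},W_{2,n})$ satisfies the same bound. Now $e_n$ depends on neither $\tau$ nor $\eta$. Step 3 therefore shows that $\{k:\max_{n\in I_k}e_n>t\}$ has density zero for every $t>0$.

A bounded nonnegative sequence with this property tends to zero outside a single set of density zero (the Koopman–von Neumann lemma; [16], Theorem 1.20). So $e_n\to0$ outside a thin set. Take the union of these sets over all pairs of projections. Since $\sum_jW_{j,n}\to1$ in probability, (i) follows.

*Step 5. Proof of* (ii). Let $\sigma^2\triangleq\int rh^2$ and $S_n\triangleq\sum_{i\le n}h(X_i)$. Given $\tau$, choose the partition so that $\int r(h-\bar h)^2\le\tau^3$ and $\bar\sigma\ge\sigma/2$. Then $\mathrm P(|S_n-\bar S_n|>\tau k)\le4\tau$.

Let $\varsigma_n=1$ if $V_n\ge0$ and $\varsigma_n=-1$ otherwise. By independence and the central limit theorem,
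$$\mathrm P(\varsigma_n\bar S_n>2\tau k)\ge1/2-2\tau/\sigma-o(1).$$
Let $n$ be as in (2.6). On this event, apart from a set of probability at most $5\tau$, we have $\varsigma_nS_n>0$ and $\varsigma_nF_n>\tau k$. There (2.4) and (C) give $W_{j(n),n}=1-o_p(1)$. Hence
$$\mathrm EW_{j(n),n}\ge1/2-\tau(5+2/\sigma)-o(1).$$
Conclude as in Step 4, with $(1/2-\mathrm EW_{j(n),n})_+$ in place of $e_n$. □

The constant $1/2$ in (ii) is attained by the point mass at $\hat q_1$.

2.3. *Densities that are bounded below.* A uniform lower bound prevents the fall of $y_n$ from accumulating in a few blocks. The proof mixes each density with a fixed one, a device familiar from likelihood theory in convex models (cf. [15]).

THEOREM 2.2. *Assume* (A), (S) *and* (C). *Suppose there are $\gamma\in(0,1]$ and $\varepsilon_1>0$ such that, for each $j$, $q\ge\gamma\hat q_j$ holds $r$-a.e. for $\Pi$-almost all $q\in U_j(\varepsilon_1)$. Then Theorem 2.1 holds with $\mathcal E=\varnothing$.*

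PROOF. In the preceding proof take $\varepsilon\le\varepsilon_1$ and $\eta\le1/4$. It suffices to show that $K$ is finite when $\eta$ is small. Fix $j$ and drop it from the notation.

Let $\langle\cdot\rangle$ denote the average under the probability measure proportional to $\prod_{i\le n}v(X_i)\,\nu(dv)$. The ratio $\rho\triangleq v_*/v$ lies in $(0,1/\gamma]$, and
$$M(X_2,\ldots,X_n)/M(X_1^n)=\langle\rho(X_1)\rangle/v_*(X_1).$$
With $\alpha\triangleq\mathrm E\langle\rho(X_1)\rangle-1$, it follows that $y_{n-1}-y_n\le\alpha+3\eta$.

Put $t=\sqrt\eta$, and define $M^t$ like $M$, with $(1-t)v+tv_*$ in place of $v$. Then $\mathrm E\log M^t(X_1^n)\le\log2$. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ give
$$\log\frac{M^t(X_1^n)}{M(X_1^n)}=\log\Big\langle\prod_{i\le n}\{1+t(\rho(X_i)-1)\}\Big\rangle\ge t\sum_{i\le n}\langle\rho(X_i)-1\rangle-\frac{nt^2}{\gamma^2}.$$
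Taking expectations and using (2.3), we get $t\alpha-t^2/\gamma^2\le4\eta$ for large $n$. Thus $y_{n-1}-y_n\le(7+\gamma^{-2})\sqrt\eta$, and for large $k$,
$$\delta_k\le(2C+1)(2k+1)(7+\gamma^{-2})\sqrt\eta .$$
For small $\eta$ this is less than $\tau^2k/64$, so $K$ is finite. □

2.4. *Sharpness in estimating equations models.* Let $u(x;\theta)$ be a finite vector of measurable estimating functions, and let
$$\Phi(\theta)\triangleq\Big\{q\in\mathcal P:\int|u(\cdot;\theta)|q<\infty,\ \int u(\cdot;\theta)q=0\Big\},\qquad\Phi(\Theta)\triangleq\bigcup_{\theta\in\Theta}\Phi(\theta).$$
The next lemma builds a prior whose marginal likelihood is asymptotically the likelihood of a given density times a prescribed function of an additive statistic. Lebesgue measure on the line is denoted by $\operatorname{Leb}$.

LEMMA 2.2. *Let $\hat q\in\Phi(\theta)$ be positive $r$-a.e. Let $s:\mathcal X\to[0,\infty)$ be measurable with $0<\int rs<\infty$, and put $T_n\triangleq\sum_{i\le n}s(X_i)$. Let $J\subseteq[0,\infty)$ be a Borel set of infinite measure, and put $H(t)\triangleq\exp\{-\operatorname{Leb}(J\cap[0,t])\}$. There is a discrete prior $\Pi$ on $\Phi(\theta)$ such that, almost surely:*

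(a) *$\int\Lambda_n\,d\Pi=(1+o(1))\Lambda_n(\hat q)H(T_n)$;*

(b) *for each $\varepsilon>0$ and all large $n$, every atom outside the $\varepsilon$-ball around $\hat q$ has zero likelihood;*

(c) *for all large $n$ with $[T_n-1,T_n+1]\subseteq J$, some atom $q$ satisfies $\Pi(\{q\})\Lambda_n(q)\ge n^{-3}\Lambda_n(\hat q)H(T_n)$.*

PROOF. *Step 1. Densities indexed by polynomials.* Fix an integer level $\ell\ge1$, and put
$$n_\ell\triangleq\ell^3+1,\qquad d_\ell(x)\triangleq\min\{\lfloor\ell^2s(x)\rfloor+1,\ n_\ell\}.$$
Partition $\mathcal X$ into finitely many Borel cells $A$ such that:

- $d_\ell$ has a constant value $d_A$ on each cell;
- each cell has $r$-mass at most $2^{-\ell}n_\ell^{-2}$;
- the cells of diameter greater than $1/\ell$ have total $\hat q$-mass at most $1/\ell$.

Take a prime $p\ge\max(2^\ell n_\ell,\sum_Ad_A)$. Assign to each cell a tuple $\alpha_A$ of $d_A$ points of the field $\mathbb F_p$, using no point twice.

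Lyapunov's theorem states that a finite-dimensional nonatomic vector measure has convex range ([12], Theorem 5.5). Applying it repeatedly, split each $A$ into pieces $A_z$, $z\in\mathbb F_p^{d_A}$, each of which carries the fraction $p^{-d_A}$ of the vector
$$\Big(\int_Ar,\ \int_A\hat q,\ \int_Au(\cdot;\theta)\hat q\Big).$$
For a polynomial $f$ over $\mathbb F_p$, evaluated coordinatewise on tuples, define
$$q_f\triangleq\hat q\sum_Ap^{d_A}\,\mathbf 1_{A_{f(\alpha_A)}} .$$
On each cell, $q_f$ has the same mass and the same integral of $u$ as $\hat q$. Hence $q_f\in\Phi(\theta)$, and its distance from $\hat q$ is at most $3/\ell$.

Each level contains finitely many distinct densities, and each of them vanishes on a set of $r$-mass at least $1/2$. So, a.s., all densities in any finite collection of levels eventually have zero likelihood. This proves (b) for any prior carried by the $q_f$.

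*Step 2. A threshold identity.* For $1\le b\le\ell^3$, let $\Pi_{\ell,b}$ be the law of $q_f$ when $f$ is uniform over the $p^b$ polynomials of degree less than $b$. Put $d_{\ell,n}\triangleq\sum_{i\le n}d_\ell(X_i)$, so that $d_{\ell,n}\ge n$.

An observation in $A_z$ prescribes the values $f(\alpha_A)=z$. If $f$ takes all the prescribed values, then $\Lambda_n(q_f)=p^{d_{\ell,n}}\Lambda_n(\hat q)$. Otherwise $\Lambda_n(q_f)=0$.

With probability at least $1-2^{-\ell}$, the first $n_\ell$ observations lie in distinct cells. Given such cells, the values they prescribe are independent, uniform on $\mathbb F_p$ and attached to distinct points. There are two cases.

- If $d_{\ell,n}\le b$, then $n<n_\ell$. By Lagrange interpolation, exactly the fraction $p^{-d_{\ell,n}}$ of the polynomials take the prescribed values.
- If $d_{\ell,n}>b$, a polynomial with positive likelihood must take the first $b+1$ prescribed values. These come from the first $n_\ell$ observations. The probability that some polynomial of degree less than $b$ takes them is $1/p$.

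A union bound over $b$ shows that, with probability at least $1-2^{1-\ell}$,
$$\int\Lambda_n\,d\Pi_{\ell,b}=\Lambda_n(\hat q)\,\mathbf 1\{d_{\ell,n}\le b\}\qquad\text{for all }n\ge1,\ 1\le b\le\ell^3 .\tag{2.7}$$
By the Borel–Cantelli lemma, (2.7) a.s. fails at only finitely many levels. At those levels both sides vanish for large $n$. So, a.s., for all large $n$ the identity holds at every level.

*Step 3. A random threshold.* Let $B$ have survival function $H$, and hence density $H\mathbf 1_J$. Let $\zeta$ be independent of $B$ and uniform on $\{0,1\}$. Set
$$\ell=\lceil B\rceil+\zeta,\qquad b=\lceil\ell^2B\rceil\le\ell^3,$$
and let $\Pi$ be the resulting mixture of the $\Pi_{\ell,b}$. For large $n$, the ratio $\int\Lambda_n\,d\Pi/\Lambda_n(\hat q)$ is the probability, over $(B,\zeta)$, that $d_{\ell,n}\le b$.

If $B\ge T_n+n/T_n^2$, then $\ell\ge T_n$ and $d_{\ell,n}\le\ell^2T_n+n\le\ell^2B\le b$. Conversely, suppose $d_{\ell,n}\le b$. Then no $d_\ell(X_i)$ equals $n_\ell$, so $\ell^2T_n<d_{\ell,n}<\ell^2B+1$. This gives $\ell\ge B>T_n-\ell^{-2}\ge T_n-1$. Consequently,
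$$H\Big(T_n+\frac n{T_n^2}\Big)\le\frac{\int\Lambda_n\,d\Pi}{\Lambda_n(\hat q)}\le H\Big(T_n-\frac1{(T_n-1)^2}\Big).$$
The function $\log H$ is $1$-Lipschitz and $T_n/n\to\int rs>0$ a.s. This proves (a).

For (c), take $\ell=\lceil T_n\rceil+1$ and $b=d_{\ell,n}$. For large $n$ we have $\ell^2T_n+n\le\ell^3$, so no truncation occurs and $T_n<b/\ell^2\le T_n+1$. The interval $((b-1)/\ell^2,b/\ell^2]$ then lies in both $[T_n-1,T_n+1]$ and $(\ell-2,\ell]$. Thus the pair $(\ell,b)$ has mixing weight at least $H(T_n)/(2e\ell^2)$.

By (2.7), some polynomial of degree less than $b$ takes the prescribed values. Its density has $\Pi_{\ell,b}$-mass at least $p^{-b}$ and likelihood $p^b\Lambda_n(\hat q)$. Since $\ell=O(n)$ a.s., (c) follows. □

For a discrete prior, a MAP distribution is an atom of largest posterior mass.

THEOREM 2.3. *Let $\Phi=\Phi(\Theta)$ satisfy* (A) *and* (V), *with $\hat q_j\in\Phi(\theta_j)$. Let $\mathcal E$ be an infinite thin set, let $\beta<1$, and let $w_1,\ldots,w_\kappa>0$ sum to one. There is a discrete prior, with full weak support in $\Phi$, that satisfies* (S), *satisfies* (C) *with almost sure convergence, and has*
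$$W_{j,n}-\frac{w_j\Lambda_n(\hat q_j)^\beta}{\sum_lw_l\Lambda_n(\hat q_l)^\beta}\to0\quad\text{in probability as }n\to\infty\text{ in }\mathcal E\tag{2.8}$$
*for each $j$. In particular, $\beta=0$ gives $W_{j,n}\to w_j$ along $\mathcal E$. If $\beta<0$ and $\varepsilon>0$, then with probability tending to one along $\mathcal E$, every MAP distribution lies in $\Phi(\theta_j)\cap U_j(\varepsilon)$ for the index $j$ that minimizes $\Lambda_n(\hat q_j)$.*

PROOF. Let $q_{\min}\triangleq\min_j\hat q_j$. Put $s_j\triangleq(1-\beta)\log(\hat q_j/q_{\min})$ where $q_{\min}>0$, and $s_j\triangleq0$ elsewhere. The $s_j$ are nonnegative, and they lie in $L^2(r)$ by (V). By (A) they have a common mean $\mu>0$. With $T_{j,n}\triangleq\sum_{i\le n}s_j(X_i)$,
$$\Lambda_n(\hat q_j)e^{-T_{j,n}}=\Lambda_n(\hat q_j)^\beta\Lambda_n(q_{\min})^{1-\beta}.\tag{2.9}$$

*Choice of $J$.* Let $K\triangleq\{k:\mathcal E\cap I_k\ne\varnothing\}$ and $g(x)\triangleq\sup_{y\ge x}\#(K\cap[1,y])/y$. Since $\mathcal E$ is thin, $g$ decreases to zero. Put
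$$\omega_k\triangleq\min\{k/2,\ g(k)^{-1/2}\},\qquad J\triangleq\bigcup_{k\in K}[\mu(k-\omega_k)^2,\ \mu(k+\omega_k)^2].$$
Then $\omega_k\to\infty$, and $J$ has infinite measure.

An interval of this union that meets $[0,\mu x^2]$ has $k\le2x$ and length $4\mu k\omega_k\le8\mu x\,g(2x)^{-1/2}$. There are at most $2x\,g(2x)$ such intervals. Their total length is $o(x^2)$, so $\log H(t)=o(t)$. Hence $G_{j,n}\triangleq\Lambda_n(\hat q_j)H(T_{j,n})$ satisfies
$$n^{-1}\log\{G_{j,n}/\Lambda_n(r)\}\to-D^*\quad\text{a.s.}\tag{2.10}$$
Let $\Pi^j$ be the prior that Lemma 2.2 provides for $(\hat q_j,s_j,J)$.

*Full support and* (S). Choose an atom $q'_j$ of $\Pi^j$. For $0<t<1$, the distinct densities $(1-t)\hat q_j+tq'_j$ lie in $\Phi(\theta_j)$ and have $D\le D^*-\log(1-t)$. They tend to $\hat q_j$ as $t\to0$. As $\Phi$ is separable, there is therefore a dense sequence $(q_i)$ in $\Phi$ with $D(q_i)>D^*$ for all $i$ and $\inf_iD(q_i)=D^*$.

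Put $\Gamma_n\triangleq n^{-3}\min_jG_{j,n}$. By (2.10) and the strong law, $\Lambda_n(q_i)/\Gamma_n\to0$ a.s. for each $i$. So $Q_i\triangleq\sup_n\Lambda_n(q_i)/\Gamma_n$ is a.s. finite. Choose $t_i\ge1$ with $\mathrm P(Q_i>t_i)\le2^{-i}$, and let $\Pi^0$ give $q_i$ a weight proportional to $2^{-i}/t_i$. The Borel–Cantelli lemma and dominated convergence yield
$$\int\Lambda_n\,d\Pi^0=o(\Gamma_n)\quad\text{a.s.}\tag{2.11}$$
The prior $\Pi\triangleq\frac12\Pi^0+\frac12\sum_jw_j\Pi^j$ has full support and satisfies (S).

*The posterior.* By (2.11) and Lemma 2.2(a), (b), for every $\varepsilon\le\varepsilon_0$,
$$\Pi_n(U_j(\varepsilon))=\frac{w_jG_{j,n}}{\sum_lw_lG_{l,n}}+o(1)\quad\text{a.s.}\tag{2.12}$$
This gives (C) with almost sure convergence.

For $n\in\mathcal E\cap I_k$ we have $T_{j,n}=\mu k^2+O_p(k)$. The $k$th interval of $J$ contains $[\mu k^2-\mu k\omega_k,\ \mu k^2+\mu k\omega_k]$. With probability tending to one, it therefore contains all the intervals $[T_{j,n}-1,T_{j,n}+1]$. On it, $H(t)$ is a constant multiple of $e^{-t}$. Now (2.8) follows from (2.9) and (2.12).

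*The MAP.* Let $\beta<0$, and let $j$ minimize $\Lambda_n(\hat q_j)$. By the central limit theorem, the log-likelihoods of any two projections differ by at least $n^{1/4}$ with probability tending to one. On the event just considered, this gives $G_{l,n}\le e^{-|\beta|n^{1/4}}G_{j,n}$ for $l\ne j$.

So $\Pi^0$ and the $\Pi^l$, $l\ne j$, together contribute $o(n^{-3}G_{j,n})$ to $Z_n$. By Lemma 2.2(c), a single atom of $\Pi^j$ contributes at least $\frac12w_jn^{-3}G_{j,n}$. Every MAP distribution is thus an atom of $\Pi^j$ with positive likelihood, and Lemma 2.2(b) completes the proof. □

The construction also shows that Theorem 2.1 needs (S). Take $J=[0,\infty)$ and $\beta=0$, and omit $\Pi^0$. Then (C) holds, and $W_{j,n}\to w_j$ a.s. along all $n$.

2.5. *The posterior mean, MAP and EL.* We consider Example 2.1 of [6] on a bounded interval, where the projections exist and can be written down.

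EXAMPLE 2.1. Let $r$ be uniform on $\mathcal X=[-1,1]$, and let $u(x;\theta)=x-\theta$. Fix $\lambda\in(0,1)$, and put
$$c\triangleq\frac{\lambda}{\operatorname{artanh}\lambda},\qquad\theta_0\triangleq\frac{1-c}{\lambda},\qquad\Theta\triangleq\{\theta:\theta_0\le|\theta|<1\},\qquad\hat q_\pm(x)\triangleq\frac{c}{2(1\mp\lambda x)} .$$
The densities $\hat q_\pm$ have means $\pm\theta_0$, and $\theta_0>0$. If $q$ has mean $\theta\ge\theta_0$, then $\int rq/\hat q_+=(1-\lambda\theta)/c\le1$. Jensen's inequality gives $D(q)\ge D(\hat q_+)$, with equality only for $q=\hat q_+$. By symmetry, (A) and (V) hold with the two projections $\hat q_\pm$.

Let $\bar\theta_n$ be the posterior mean of $\theta$, and let $\hat\theta_{\mathrm{EL}}$ be the EL estimator over $\Theta$.

LEMMA 2.3. *In Example 2.1,* (S) *implies* (C). *With probability tending to one, $\hat\theta_{\mathrm{EL}}$ is the mean of $\hat q_{j(n)}$.*

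PROOF. Consider the densities with mean at least $\theta_0$ that lie outside $U_+(\varepsilon)$. Their weak closure among probability measures on $[-1,1]$ is compact. For $Q$ in this closure, $\tilde Q\triangleq(r/\hat q_+)Q$ has mass at most one and differs from the law $r$.

There is then a continuous $f$ with $\int rf=0$ and $\int e^f\,d\tilde Q<1$. If $\tilde Q$ has mass less than one, take $f=0$. Otherwise take a small positive multiple of a continuous $f_0$ with $\int f_0\,d\tilde Q<\int rf_0=0$.

By continuity, there are $b>0$ and a weak neighborhood $O$ of $Q$ on which $\int e^frq/\hat q_+\le e^{-2b}$. Hence
$$\mathrm E\Big[e^{\sum_{i\le n}f(X_i)}\int_O\frac{\Lambda_n(q)}{\Lambda_n(\hat q_+)}\,\Pi(dq)\Big]\le e^{-2bn}.$$
By Markov's inequality and the Borel–Cantelli lemma, the bracketed variable is a.s. eventually at most $e^{-bn}$. The strong law and (2.1) give $\Pi_n(O)\to0$ a.s. A finite cover and symmetry prove (C).

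The log EL ratio is $\mathcal R(\theta)=-\sup_t\sum_i\log\{1+t(X_i-\theta)\}$. It is concave, with its unique maximum at the sample mean (cf. [11]). With probability tending to one, it is therefore maximized over $\Theta$ only at $\theta_0$ or $-\theta_0$.

At $\theta=\theta_0$ and $t^*=-\lambda/c$, we have $1+t^*(x-\theta_0)=r(x)/\hat q_+(x)$, which is bounded away from zero. The derivative of the sum at $t^*$ is a sum of bounded centered variables, so it is $O_p(\sqrt n)$. Near $t^*$, the second derivative is a.s. eventually below a negative multiple of $n$. By concavity in $t$, the supremum exceeds the value at $t^*$ by $O_p(1)$. Thus
$$\mathcal R(\pm\theta_0)=\log\{\Lambda_n(\hat q_\pm)/\Lambda_n(r)\}+O_p(1).$$
The central limit theorem for $\log\{\Lambda_n(\hat q_+)/\Lambda_n(\hat q_-)\}$ finishes the proof. □

COROLLARY 2.1. *In Example 2.1, the following are equivalent for an infinite set $\mathcal E\subseteq\mathbb N$, with all limits taken in probability.*

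(a) *$\mathcal E$ is thin.*

(b) *For some prior satisfying* (S), *there is no infinite subset of $\mathcal E$ along which $|\bar\theta_n|\to\theta_0$.*

(c) *For some prior satisfying* (S), *$\bar\theta_n\to0$ along $\mathcal E$.*

(d) *For some prior satisfying* (S), *$\bar\theta_n+\hat\theta_{\mathrm{EL}}\to0$ along $\mathcal E$.*

*The priors in* (c) *and* (d) *can be taken discrete with full weak support. In* (d) *one can also arrange that $\mathrm P(\hat\theta_{\mathrm{MAP}}=-\hat\theta_{\mathrm{EL}})\to1$ along $\mathcal E$.*

PROOF. Under (S), Lemma 2.3 gives
$$\bar\theta_n=\theta_0(W_{+,n}-W_{-,n})+o_p(1).$$
Suppose $\mathcal E$ is thin. Theorem 2.3 with $\beta=0$ and equal weights gives (c), and hence (b). With $\beta=-1$, together with Lemma 2.3, it gives (d) and the assertion about the MAP.

Suppose $\mathcal E$ is not thin, and take any prior satisfying (S). Infinitely many elements of $\mathcal E$ lie outside the exceptional set of Theorem 2.1. Along them, part (i) gives $|\bar\theta_n|\to\theta_0$, which excludes (b) and (c). Statement (d) would force $W_{j(n),n}\to0$ along them, contrary to part (ii). □

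REMARK 2.1. The zeros of the densities $q_f$ are not essential. In (c), each atom can be bounded away from zero, so the constant $\gamma$ of Theorem 2.2 cannot be allowed to depend on $q$.

To see this, choose the sequence $(q_i)$ among densities bounded away from zero, which is possible by mixing with $\hat q_\pm$. Then replace each atom $q$ of $\Pi^\pm$ by $q^\gamma\triangleq(1-\gamma)q+\gamma\hat q_\pm$, with $\gamma=\gamma(q)>0$ chosen as follows.

The ratio $q/\hat q_\pm$ is bounded and vanishes with positive $r$-probability. So $\int r\log(q/\hat q_\pm+\gamma_0)<0$ for some $\gamma_0=\gamma_0(q)>0$. For $\gamma\le\gamma_0$, both $\Lambda_n(q^\gamma)$ and $\Lambda_n(q)$ are at most $\Lambda_n(q+\gamma_0\hat q_\pm)$, which is a.s. $o(\Gamma_n)$. Hence
$$\sup_n|\Lambda_n(q^\gamma)-\Lambda_n(q)|/\Gamma_n\to0\quad\text{a.s. as }\gamma\to0 .$$
Choose $\gamma(q)\le\gamma_0(q)$ so that the probabilities that these suprema exceed one are summable over $q$. By the Borel–Cantelli lemma and dominated convergence,
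$$\sum_q\Pi^\pm(\{q\})\,|\Lambda_n(q^{\gamma(q)})-\Lambda_n(q)|=o(\Gamma_n)\quad\text{a.s.}$$
The balls $U_\pm(\varepsilon)$ are convex, so (2.12), and with it (c), is preserved.
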